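# A SHORT PROOF OF AN ERROR ESTIMATE FOR SUBGRADIENTS IN OPTIMAL CONTROL OF THE NONDEGENERATE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal control of the obstacle problem, an adjoint equation on the complement of the strictly active set yields a Clarke subgradient. Rauls-Ehlert and Ulbrich enclosed this domain between two sets built from finite element solutions. They proved a residual bound for the error of the adjoint state, which holds on sufficiently fine meshes and tends to zero. The assumptions are regular data, a monotone control operator, a nondegeneracy condition, a free boundary of measure zero, convergent $L^\infty$-error bounds, and one of two geometric conditions on the strictly active set. We give a short proof of their theorem in both geometric cases, including the subgradient property. It uses explicit test functions and weak compactness, and needs neither Mosco convergence, nor $H^2$-regularity of the state, nor a description of the strictly active set in the fine topology.

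**Key words.** obstacle problem, Clarke subgradient, strictly active set, nondegeneracy, finite elements, error estimates

**AMS subject classifications.** 35R35, 49J40, 49J52, 65N15

## 1. Introduction

Let $\Omega\subseteq\mathbb R^d$ be a bounded domain, $U$ a Banach space, and $f\colon U\to H^{-1}(\Omega)$ a $C^1$ map. A control $u\in U$ determines the load $\zeta:=f(u)$ and the state $y=S(u)$ through

$$\text{Find } y\in K_\psi:\quad \langle-\Delta y-\zeta,z-y\rangle\ge0\quad\forall\,z\in K_\psi. \tag{COP}$$

The obstacle $\psi\in H^1(\Omega)$ is such that $K_\psi:=\{z\in H_0^1(\Omega)\mid z\ge\psi\}$ is nonempty. For a $C^1$ objective $J\colon H_0^1(\Omega)\times U\to\mathbb R$, put $\hat J(u):=J(S(u),u)$. The state depends Lipschitz continuously on the load, so $S$ and $\hat J$ are locally Lipschitz.

For monotone $f$, a Clarke subgradient of $\hat J$ comes from a Dirichlet problem on the complement $D$ of the strictly active set. Rauls-Ehlert and Ulbrich [16], building on [13, Ch. 7], solve this problem on a discrete inner approximation of $D$ and measure the residual on an outer one. Their main result [16, Thm. 8.1] says that this residual, plus a data error, bounds the error of the adjoint state on fine meshes and tends to zero. We reprove it as Theorem 6.1 under the same hypotheses, which are Assumptions 2.1, 3.1 and 3.2 below.

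The argument of [13, 16] is the only earlier proof we know. It identifies the strictly active set with the fine closure of the interior of the active set, using $H^2$-regularity and an analysis of fine supports of restricted measures. It then establishes Mosco convergence for three sequences of Sobolev spaces, by means of quasi-coverings [8] and functionals with prescribed fine support [15]. Mosco's stability theorem [11] and a lemma on varying dual norms complete the proof. The subgradient property is imported from [14], where it rests on an infinite-dimensional Rademacher theorem and again on Mosco convergence.

Four observations replace these tools.

1. The strictly active set is closed in both geometric cases. Hence smooth test functions suffice on $D$.
2. One truncation shows that a function vanishing a.e. on the active set belongs to $H_0^1(D)$.
3. Every weak cluster point of the Riesz representatives of the residuals lies in $H_0^1(D)$ and is orthogonal to $H_0^1(D)$. This gives convergence of the residuals directly. Convergence of the adjoint states, which [16] needs first, becomes a consequence.
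4. The directional derivative of $\hat J$ agrees with a linear functional on nonnegative directions, and this forces the functional to be a Clarke subgradient.

Several ingredients are borrowed, although we prove them in the form we need. The quadratic barrier in Lemma 5.1 goes back to Caffarelli [1], see also [4, Ch. 2], and was applied to discrete free boundaries in [12]. The component and cone arguments in Lemma 5.2 and the final energy estimate follow [16, Lems. 7.3, 7.8, 4.2]. The truncation is familiar from proofs of the Lewy–Stampacchia inequality [9]. The difference quotient argument in Proposition 2.2 is an easy special case of that of Mignot [10] and Haraux [5]. Beyond elementary Sobolev space theory, we quote three background facts, labelled (F1)–(F3), all of which are also used in [16].

Sections 2 and 3 treat the continuous and the discrete problem. Section 4 concerns the strictly active set, and section 5 its discrete approximations. The theorem follows in section 6.

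**Notation.** We write $a(v,z):=\int_\Omega\nabla v\cdot\nabla z$ and $\|v\|:=a(v,v)^{1/2}$, and dual norms refer to this norm. Further, $v_\pm:=\max(\pm v,0)$, $B_r(x)$ is an open ball, and $\lambda^d$ is Lebesgue measure. For $M\subseteq\mathbb R^d$ let $M^\delta:=\{x\in\mathbb R^d\mid\operatorname{dist}(x,M)<\delta\}$. Distances to the empty set are infinite. For any $O\subseteq\Omega$,

$$H_0^1(O):=\{v\in H_0^1(\Omega)\mid v=0\text{ quasi-everywhere (q.e.) on }\Omega\setminus O\}$$

is a closed subspace of $H_0^1(\Omega)$, with dual $H^{-1}(O)$. This is consistent with the classical notation:

**(F1)** If $O$ is open, then $C_c^\infty(O)$ is dense in $H_0^1(O)$ [7, Thm. 4.5].

## 2. The continuous problem

### 2.1. The multiplier and the adjoint state

Fix $u\in U$ and set

$$y:=S(u),\qquad w:=y-\psi\ge0,\qquad \xi:=-\Delta y-\zeta,\qquad g:=J_y(y,u).$$

Testing (COP) with $y+v$ for $v\ge0$ shows that $\xi\ge0$. If also $v\le w$, then $y-v$ is admissible too. Therefore

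$$\langle\xi,v\rangle=0\qquad\text{for all }v\in H_0^1(\Omega)\text{ with }0\le v\le w. \tag{2.1}$$

The *strictly active set* $A_{\rm s}$ is the fine support of the measure $\xi$, that is, the complement in $\Omega$ of the largest finely open $\xi$-null set. Fine supports have the following characteristic property.

**(F2)** For nonnegative $\xi\in H^{-1}(\Omega)$ and $v\in H_0^1(\Omega)$, one has $\langle\xi,v\rangle=0$ if and only if $v=0$ q.e. on the fine support of $\xi$ [15, Lem. 2.5(iii)]; see also [6] and [17, App. A].

With $D:=\Omega\setminus A_{\rm s}$, this reads

$$H_0^1(D)=\{v\in H_0^1(\Omega)\mid\langle\xi,|v|\rangle=0\}. \tag{2.2}$$

The adjoint state $q$ is defined by

$$q\in H_0^1(D),\qquad a(q,v)=\langle g,v\rangle\quad\forall\,v\in H_0^1(D). \tag{2.3}$$

### 2.2. A Clarke subgradient

This subsection proves the part of the theorem that [16] quotes from [14, Cor. 6.3]. The error estimate does not depend on it.

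**Assumption 2.1.** The space $U$ is separable and partially ordered, and $f$ is increasing. There is a partially ordered Banach space $X$ with a dense, increasing embedding into $U$. The order of $X$ is preserved by translations and by multiplication with nonnegative scalars, and its positive cone $X_+$ has nonempty interior.

Recall from [3] that $\chi\in U^*$ is a Clarke subgradient of $\hat J$ at $u$ if

$$\chi(k)\le\hat J^\circ(u;k):=\limsup_{u'\to u,\ t\downarrow0}\frac{\hat J(u'+tk)-\hat J(u')}{t}\qquad\forall\,k\in U.$$

**Proposition 2.2.** *Under Assumption 2.1, $\chi:=f'(u)^*q+J_u(y,u)$ is a Clarke subgradient of $\hat J$ at $u$.*

*Proof.* Let $k\in X_+$. Monotonicity gives $f'(x)k\ge0$ for $x\in X$, so $\mu:=f'(u)k\ge0$ by density. Let $p\in H_0^1(D)$ satisfy $a(p,v)=\langle\mu,v\rangle$ for all $v\in H_0^1(D)$. The choice $v=p_-$ shows that $p\ge0$. Put

$$p_t:=\frac{S(u+tk)-y}{t},\qquad \mu_t:=\frac{f(u+tk)-\zeta}{t}.$$

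As $t\downarrow0$, the $p_t$ stay bounded and $\mu_t\to\mu$.

We have $\langle\xi,p\rangle=0$ by (2.2). Since $0\le t(p_t)_-\le w$, (2.1) gives $\langle\xi,p_t\rangle=\langle\xi,|p_t|\rangle$. Testing the inequality for $S(u+tk)$ with $y+tp\in K_\psi$ therefore yields

$$t^{-1}\langle\xi,|p_t|\rangle+\|p_t-p\|^2\le\langle\mu_t,p_t-p\rangle-a(p,p_t-p). \tag{2.4}$$

The right-hand side is bounded, so $\langle\xi,|p_t|\rangle\to0$. The continuous seminorm $v\mapsto\langle\xi,|v|\rangle$ is weakly lower semicontinuous. Thus all weak cluster points of $p_t$ as $t\downarrow0$ lie in $H_0^1(D)$. By the equation for $p$, the right-hand side of (2.4) tends to zero, and so $p_t\to p$. As $\langle g,p\rangle=a(q,p)=\langle\mu,q\rangle$, we obtain

$$\lim_{t\downarrow0}\frac{\hat J(u+tk)-\hat J(u)}{t}=\langle g,p\rangle+J_u(y,u)k=\chi(k).$$

For $k_1,k_2\in X_+$, the choice $u'=u+tk_2$ now gives

$$\hat J^\circ(u;k_1-k_2)\ge\lim_{t\downarrow0}\frac{\hat J(u+tk_1)-\hat J(u+tk_2)}{t}=\chi(k_1-k_2).$$

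The cone $X_+$ has an interior point, so $X_+-X_+=X$, which is dense in $U$. Since $\hat J$ is locally Lipschitz, $\hat J^\circ(u;\cdot)$ is continuous, and the inequality extends to $U$. ∎

## 3. The discrete problem and the assumptions

Take regular, quasi-uniform triangulations with mesh sizes $h_n\to0$, as in [16, Sec. 3.1]. Let $K_n$ consist of the continuous, piecewise affine functions with zero boundary values that lie above the Lagrange interpolant of $\psi$. The discrete state is given by

$$\text{Find }y_n\in K_n:\quad\langle-\Delta y_n-\zeta,z-y_n\rangle\ge0\quad\forall\,z\in K_n. \tag{DOP}$$

Let $A:=\{x\in\Omega\mid w(x)=0\}$ be the active set and $A_{\rm w}:=A\setminus A_{\rm s}$ the weakly active set. The following is [16, Assumption 7.1].

**Assumption 3.1.** The domain is convex or has a sufficiently regular boundary. Moreover:

1. $\zeta\in L^2(\Omega)$, $\psi\in H^2(\Omega)$, $y,\psi\in C(\overline\Omega)$, and $\psi<0$ on $\partial\Omega$.
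2. For some $\eta>0$ and some open set $\mathcal U$ with $A\subseteq\mathcal U\subseteq\Omega$,
$$\sigma:=-\Delta\psi-\zeta\ge\eta\quad\text{a.e. in }\mathcal U. \tag{ND}$$
3. $\|y-y_n\|_{L^\infty(\Omega)}\le\varepsilon_n$ with $\varepsilon_n\to0$.
4. $\lambda^d(\partial A)=0$.

Since $\sigma\in L^2(\Omega)$, (ND) is equivalent to the weak form used in [16]. The last quoted fact is the classical convergence of the finite element method in this setting.

**(F3)** $y_n\to y$ in $H_0^1(\Omega)$; compare [2, Thm. 9.2].

In particular, $g_n:=J_y(y_n,u)\to g$ in $H^{-1}(\Omega)$.

Choose radii $\tilde r_n\to0$ with $\tilde r_n>r_n:=2\sqrt{d\varepsilon_n/\eta}$, and define

$$I_n:=\{x\in\Omega\mid y_n(x)>\psi(x)+\varepsilon_n\},\qquad \tilde D_n:=\{x\in\Omega\mid\operatorname{dist}(x,I_n)<\tilde r_n\}.$$

The set $\tilde D_n$ is the outer approximation of $D$. We mostly work with the complements

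$$F_n:=\Omega\setminus I_n,\qquad C_n:=\Omega\setminus\tilde D_n\subseteq F_n.$$

The inner approximation is $O_n:=\Omega\setminus N_n$, where $N_n$ depends on the geometric case.

**Assumption 3.2.** One of the following holds.

1. $\operatorname{dist}(A_{\rm w},A_{\rm s})>0$, and there is $\kappa>0$ such that each connected component of $A_{\rm s}$ contains a point $x$ with $B_\kappa(x)\subseteq A_{\rm s}$. In this case $N_n$ is the union of the connected components of $F_n$ that meet $C_n$.
2. $A_{\rm s}$ is closed, with Lipschitz boundary and interior angle at least $\alpha\in(0,\pi]$. In this case $N_n:=\{x\in\Omega\mid\operatorname{dist}(x,C_n)\le\gamma_n\}$, where $\gamma_n\to0$ and $\gamma_n\ge\tilde r_n/\sin(\alpha/2)$.

The angle condition means that each point of $A_{\rm s}$ is the vertex of a circular cone of opening angle $\alpha$, truncated at a fixed radius $\rho_0>0$, that lies in $A_{\rm s}$. Bounded Lipschitz domains always admit such an angle [18, Thm. 2.1]. In [16], the set $O_n$ is called $D_n$ in case 1 and $E_n$ in case 2.

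Assumptions 3.1 and 3.2 are in force from now on.

## 4. The strictly active set under the nondegeneracy condition

As a uniform limit of the $y_n$, the state vanishes on $\partial\Omega$. Hence $w>0$ on $\partial\Omega$, and $A$ is compact. By the definition of $\sigma$,

$$\langle\xi,v\rangle=\int_\Omega\big(\nabla w\cdot\nabla v+\sigma v\big)\qquad\forall\,v\in H_0^1(\Omega). \tag{4.1}$$

**Lemma 4.1.**

1. *The set $A_{\rm s}$ is compact, and $\operatorname{int}A\subseteq A_{\rm s}\subseteq A$.*
2. *If $v\in H_0^1(\Omega)$ vanishes a.e. on $\operatorname{int}A$, then $v\in H_0^1(D)$.*

*Proof.* 1. Each nonnegative $\varphi\in C_c^\infty(\Omega\setminus A)$ has a positive multiple below $w$. By (2.1), the open set $\Omega\setminus A$ is $\xi$-null, so $A_{\rm s}\subseteq A$. In case 2, $A_{\rm s}$ is closed by assumption. In case 1, its closure lies in $A$ and misses $A_{\rm w}$, so it is closed as well.

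If the open set $(\operatorname{int}A)\setminus A_{\rm s}$ were nonempty, it would contain the support of a smooth $\varphi\ge0$ with $\varphi\neq0$. Then (2.2), (4.1) and (ND) would give $0=\langle\xi,\varphi\rangle=\int_\Omega\sigma\varphi>0$.

2. Replacing $v$ by $|v|$, we may assume $v\ge0$. For $t>0$, (2.1) applies to $\min(tv,w)\in H_0^1(\Omega)$. Since $v=t^{-1}\min(tv,w)+(v-w/t)_+$, we get

$$\begin{aligned}
0\le\langle\xi,v\rangle=\langle\xi,(v-w/t)_+\rangle
&=\int_{\{w<tv\}}\Big(\nabla w\cdot\nabla v-t^{-1}|\nabla w|^2+\sigma\,(v-w/t)\Big)\\
&\le\int_{\{w<tv\}}\big(|\nabla w|\,|\nabla v|+|\sigma|\,v\big).
\end{aligned}$$

The last integrand is integrable and independent of $t$. As $t\downarrow0$, the sets $\{w<tv\}$ decrease to $A\cap\{v>0\}$, which is a null set because $\lambda^d(\partial A)=0$. Thus $\langle\xi,v\rangle=0$, and (2.2) gives the claim. ∎

## 5. Discrete approximations of the strictly active set

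The $L^\infty$-bound implies

$$A\subseteq F_n\subseteq\{w\le2\varepsilon_n\}. \tag{5.1}$$

For each $\delta>0$, the function $w$ is bounded away from zero on the compact set $\overline\Omega\setminus A^\delta$. Hence

$$F_n\subseteq A^\delta\qquad\text{for large }n. \tag{5.2}$$

Since $A$ does not meet $I_n$, we also have

$$B_{\tilde r_n}(x)\subseteq A\quad\Longrightarrow\quad x\in C_n. \tag{5.3}$$

### 5.1. The outer approximation

**Lemma 5.1.** *For large $n$, $C_n\subseteq A_{\rm s}$.*

*Proof.* Choose $\delta>0$ with $A^{2\delta}\subseteq\mathcal U$, and let $n$ be so large that $F_n\subseteq A^\delta$ and $\tilde r_n\le\delta$. Let $x\in C_n$. The ball $B_{\tilde r_n}(x)$ lies in $\mathcal U$ and misses $I_n$. By (5.1), $w\le2\varepsilon_n=\frac{\eta}{2d}r_n^2$ on this ball.

Fix $\rho\in(r_n,\tilde r_n)$ and $x'\in B_{\tilde r_n-\rho}(x)$, and put $b:=\frac{\eta}{2d}|\cdot-x'|^2$. Then $\Delta b=\eta$, and $w<b$ near $\partial B_\rho(x')$. Let $v:=(w-b)_+$ in $B_\rho(x')$ and $v:=0$ elsewhere. This function lies in $H_0^1(\Omega)$ and satisfies $0\le v\le w$. By (2.1), (4.1) and (ND),

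$$0=\langle\xi,v\rangle\ge\int_\Omega\big(\nabla w\cdot\nabla v+\eta v\big)=\int_\Omega\nabla(w-b)\cdot\nabla v=\|v\|^2.$$

As $v$ is continuous, $w(x')=v(x')=0$. Thus $B_{\tilde r_n-\rho}(x)\subseteq A$, and $x\in\operatorname{int}A\subseteq A_{\rm s}$ by Lemma 4.1. ∎

### 5.2. The two inner approximations

**Lemma 5.2.** *For each $\delta>0$, we have $A_{\rm s}\subseteq N_n\subseteq A_{\rm s}^\delta$ for large $n$.*

*Proof.* By Lemma 5.1, we may assume $C_n\subseteq A_{\rm s}$.

*Case 1.* Once $\tilde r_n\le\kappa$, every component of $A_{\rm s}$ meets $C_n$ by (5.3). Being a connected subset of $F_n$, it lies in $N_n$.

For the second inclusion, decrease $\delta$ until the open sets $A_{\rm s}^\delta$ and $A_{\rm w}^\delta$ are disjoint. By (5.2), they cover $F_n$ for large $n$. A component of $F_n$ that meets $C_n\subseteq A_{\rm s}$ then lies in $A_{\rm s}^\delta$.

*Case 2.* Put $s_n:=\tilde r_n/\sin(\alpha/2)$, and let $n$ be so large that $s_n+\tilde r_n<\rho_0$. Given $x\in A_{\rm s}$, let $x'$ be the point on the axis of its cone at distance $s_n$ from $x$. The ball $B_{\tilde r_n}(x')$ lies in the cone, so $x'\in C_n$ by (5.3). Since $s_n\le\gamma_n$, we get $x\in N_n$. The second inclusion holds as soon as $\gamma_n<\delta$. ∎

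## 6. Main result

**Theorem 6.1** (Rauls-Ehlert and Ulbrich [16, Thm. 8.1]). *Let Assumptions 2.1 and 3.1 and either case of Assumption 3.2 hold. Let $q$ solve (2.3), and define $q_n$ by*

$$q_n\in H_0^1(O_n),\qquad a(q_n,v)=\langle J_y(y_n,u),v\rangle\quad\forall\,v\in H_0^1(O_n). \tag{6.1}$$

*Then $f'(u)^*q+J_u(y,u)$ is a Clarke subgradient of $\hat J$ at $u$. For all sufficiently large $n$,*

$$\|q-q_n\|\le\|-\Delta q_n-J_y(y_n,u)\|_{H^{-1}(\tilde D_n)}+\|J_y(y_n,u)-J_y(y,u)\|_{H^{-1}(\Omega)}. \tag{6.2}$$

*The right-hand side tends to zero as $n\to\infty$. In particular, $q_n\to q$ in $H_0^1(\Omega)$.*

*Proof.* The first assertion is Proposition 2.2. By Lemmas 5.1 and 5.2, $O_n\subseteq D\subseteq\tilde D_n$ for large $n$, and we consider only such $n$. Let $z_n\in H_0^1(\tilde D_n)$ be the Riesz representative of the residual:

$$a(z_n,v)=\langle g_n,v\rangle-a(q_n,v)\qquad\forall\,v\in H_0^1(\tilde D_n). \tag{6.3}$$

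The first term on the right of (6.2) is then $\|z_n\|$. The error $e_n:=q-q_n$ lies in $H_0^1(D)\subseteq H_0^1(\tilde D_n)$, so

$$\|e_n\|^2=\langle g,e_n\rangle-a(q_n,e_n)=a(z_n,e_n)+\langle g-g_n,e_n\rangle.$$

This proves (6.2). Since $g_n\to g$, it remains to show that $\|z_n\|\to0$.

By (6.1) and (6.3), $z_n$ is orthogonal to $H_0^1(O_n)$, and in particular to $q_n$. Taking $v=z_n$ in (6.3) gives

$$\|z_n\|^2=\langle g_n,z_n\rangle. \tag{6.4}$$

Hence $(z_n)$ is bounded. Let $z$ be the weak limit of a subsequence.

*The limit lies in $H_0^1(D)$.* If $B_{2\delta}(x)\subseteq A$, then $B_\delta(x)\subseteq C_n$ for large $n$ by (5.3). So these $z_n$, and with them $z$, vanish a.e. on $B_\delta(x)$. Countably many such balls cover $\operatorname{int}A$, and Lemma 4.1 gives $z\in H_0^1(D)$.

*The limit is orthogonal to $H_0^1(D)$.* The set $D$ is open by Lemma 4.1. The support of any $\varphi\in C_c^\infty(D)$ has positive distance from $A_{\rm s}$, so by Lemma 5.2 it lies in $O_n$ for large $n$. Then $a(z_n,\varphi)=0$, and therefore $a(z,\varphi)=0$. By (F1), $z$ is orthogonal to $H_0^1(D)$.

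It follows that $z=0$. Thus the whole sequence $(z_n)$ converges weakly to zero. Since $g_n\to g$ strongly, (6.4) yields $\|z_n\|\to0$. ∎

*Remark 6.2.* In [16], inequality (6.2) is displayed without a quantifier on $n$, but it is derived from inclusions that are proved there for large $n$ only. This restriction is necessary. The assumptions allow $\varepsilon_1$ to be so large that $I_1=\tilde D_1=O_1=\emptyset$. For $J(y,u)=\int_\Omega y$, the right-hand side of (6.2) then vanishes at $n=1$, although $q_1=0\ne q$.

## Conclusion

Under the hypotheses of [16], the error analysis uses the complementarity relation (2.1) in two main places. With the test function $\min(tv,w)$, it gives a criterion for membership in $H_0^1(D)$. With $(w-b)_+$, it shows that $\tilde D_n$ contains $D$ on fine meshes. Elementary geometry and orthogonality then give the estimate and its convergence for both inner approximations.
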